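# Optimal Designs with Few Predictor Settings for Matrix-Variate Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the matrix-variate regression $Y=\mu+\beta_1X\beta_2^T+\varepsilon$, the $p_1\times p_2$ predictor is non-stochastic, and an experiment may allow it only a few values. We ask how these values should be chosen and how much information is lost by having so few. We assume matrix normal errors and coefficients of full column rank, and study locally optimal designs with $d+1$ settings and a fixed signal-to-noise ratio. Let $p_2\to\infty$ with $\lambda=p_1/p_2\ge1$ and $d>\lambda+1$ fixed, and let the logarithm of the response size be $o(p_2^2)$. We construct designs whose log information determinant is within $\{c_D+o(1)\}p_2^2$ of the unrestricted optimum, where $c_D$ comes from an explicit random walk. No design has a smaller constant, provided that $d/\lambda$ exceeds an absolute constant or that the response dimensions exceed the predictor dimensions by a factor depending only on $d$ and $\lambda$. Among balanced designs this proviso is unnecessary, and we also find the least limiting average variance inflation. For square predictors and four settings it is the Fibonacci sum $\sum_k(F_kF_{k+1})^{-1}=1.77\ldots$.

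**Key Words:** D-optimality; matrix-variate regression; noncrossing pairing; variance inflation.

## 1 Introduction

Matrix-valued predictors often describe the conditions of an experiment. In a cross-over assay, for instance, each group of subjects receives one array of treatments and doses. Replicating a group is usually easier than adding a new one, so the number of distinct predictor matrices can be small even when the sample is large.

Ding and Cook (2018) proposed a bilinear regression and an envelope model for such data. They derived asymptotic variances and emphasized that the predictors need not span the space of all $p_1\times p_2$ matrices. Hoff (2015) and Chen and Tang (2024) studied estimation in related models. These works take the predictors as given. Jang et al. (2024) considered design for low-rank matrix estimation with a scalar response. We know of no work on choosing a limited number of settings for the bilinear model. The difficulty is that few settings necessarily confound the row coefficients with the column coefficients.

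The closest classical problem concerns blocks of size two, where the D-criterion counts spanning trees (Cheng, 1981). McKay (1983) found the largest growth rate of this count among regular graphs of fixed degree. Pisier (1997) and Hastings (2007) obtained related tree bounds for tuples of unitary matrices. For general tuples, Lancien and Youssef (2023) review spectral bounds of the correct order and note that the optimal constants are unknown. A predictor matrix need not be square or orthogonal, and a design need not treat all directions equally, so these results do not settle our problem. In fact, the tree constant is not the answer.

In this article, we determine the limiting D-optimal value over all designs with $d+1$ settings, under the dimension conditions in Proposition 4. The main step is an inequality for arbitrary tuples of rectangular matrices. It shows that unbalancing a design can reduce confounding below the balanced optimum only by a second-order amount. We pair it with a construction that attains the bound.

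Section 2 formulates the problem. Section 3 reviews the algebraic tools and defines the constants. Section 4 constructs designs, Section 5 establishes their optimality, and Section 6 gives numerical comparisons. Proofs are in the Supplement.

## 2 Designs for matrix-variate regression

### 2.1 Model formulation

Consider independent observations from

$$Y=\mu+\beta_1X\beta_2^T+\varepsilon,\qquad \operatorname{vec}(\varepsilon)\sim N(0,\Sigma_2\otimes\Sigma_1),\tag{2.1}$$

where $Y\in\mathbb R^{r\times m}$, and $\beta_1\in\mathbb R^{r\times p_1}$ and $\beta_2\in\mathbb R^{m\times p_2}$ have full column rank. By transposing if necessary, take $\lambda=p_1/p_2\ge1$. Put $a=\lambda^{-1/2}$ and $b=\lambda^{1/2}$.

A design assigns proportions of the sample to at most $d+1$ predictor matrices. The information depends only on the covariance matrix of $\operatorname{vec}(X)$ under the design, which can be written as $\sum_{i=1}^d\operatorname{vec}(\tilde X_i)\operatorname{vec}(\tilde X_i)^T$. Every $d$-tuple $\tilde X$ arises in this way. Indeed, give equal weights to the matrices $\sqrt{d+1}\sum_iO_{ji}\tilde X_i$, where the $d$ columns of $O$ are orthonormal contrasts in $\mathbb R^{d+1}$.

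Following Chernoff (1953), we optimize locally at a given parameter value. Define

$$W_j=\beta_j^T\Sigma_j^{-1}\beta_j,\qquad Z_i=W_1^{1/2}\tilde X_iW_2^{1/2},\qquad S_1=\sum_iZ_iZ_i^T,\qquad S_2=\sum_iZ_i^TZ_i,$$

and identify the design with $Z=(Z_1,\ldots,Z_d)$. We compare designs with the same signal-to-noise ratio $\sum_i\|Z_i\|_F^2$. When $W_1$ and $W_2$ are scalar matrices, this fixes the total variance of the predictor. The common value does not affect comparisons, and we set it to $\sqrt{p_1p_2}$.

We call $Z$ *balanced* if $S_1=aI$ and $S_2=bI$. With $\tau$ denoting the trace divided by the dimension, and $\|M\|_2^2=\tau(M^TM)$, the imbalance of a design is

$$\delta(Z)=\|(S_1/a)^{1/2}-I\|_2^2+\|(S_2/b)^{1/2}-I\|_2^2 .$$

### 2.2 The D-criterion

The information matrix $J$ of $(\beta_1,\beta_2)$ is singular because the coefficients can be rescaled reciprocally. Let $\det^\circ J$ be the product of all its eigenvalues but the smallest. Let $\Delta(Z)$ be the log ratio of $\det^\circ J$ to its maximum over designs with the same signal-to-noise ratio and any number of settings.

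If $S_1$ or $S_2$ is singular, then $\Delta=-\infty$. Otherwise, let $\rho_1\ge\cdots\ge\rho_{p_2^2}$ be the singular values of

$$K=\sum_i(S_1^{-1/2}Z_i)\otimes(Z_iS_2^{-1/2}).$$

For a balanced design, $K=\sum_iZ_i\otimes Z_i$.

**Proposition 1.** *Suppose that $S_1,S_2>0$. Then $\rho_1=1$ and*

$$\Delta(Z)=r\log|S_1/a|+m\log|S_2/b|+\sum_{j\ge2}\log(1-\rho_j^2).\tag{2.2}$$

*If $\rho_2<1$, estimating one coefficient matrix inflates the asymptotic variances of the canonical estimable contrasts of the other by the factors $(1-\rho_j^2)^{-1}$, $j\ge2$. Any remaining factors equal one. The variances of these canonical contrasts are unchanged under the envelope model of Ding and Cook (2018).*

The proof is given in the Supplement Section A. All three terms in (2.2) are nonpositive. The first two vanish exactly for balanced designs. The third measures confounding, which enveloping cannot remove.

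By (A.1), identification requires $dp_1p_2\ge p_1^2+p_2^2-1$, or $d\ge\lambda+1/\lambda$ in the limit. Throughout, $d$ and the rational number $\lambda$ are fixed and

$$\kappa=\lambda/(d-1)<1.\tag{2.3}$$

This excludes at most one of those values of $d$.

## 3 Review of noncrossing pairings

For a word $\alpha\in\{1,\ldots,d\}^k$, let $Z_\alpha=\cdots Z_{\alpha_3}Z_{\alpha_2}^TZ_{\alpha_1}$. Let $T_k(Z)\in(\mathbb R^d)^{\otimes2k}$ have entries $\tau(Z_\alpha)$. For two tuples $y$ and $x$, and $K_{yx}=\sum_iy_i\otimes x_i$,

$$\tau\{(K_{yx}^TK_{yx})^k\}=\langle T_k(y),T_k(x)\rangle.\tag{3.1}$$

A pairing of $2k$ ordered points defines the tensor whose entry is one when paired indices agree and zero otherwise. Let $\mathcal N_k$ be the span of these tensors over noncrossing pairings. Such a pairing can be dismantled by removing adjacent pairs. Hence, for balanced $Z$, its inner product with $T_k(Z)$ is a product of $a$'s and $b$'s that does not depend on $Z$. The projection $T_k^*$ of $T_k(Z)$ onto $\mathcal N_k$ is therefore the same for all balanced designs with ratio $\lambda$.

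Call a word *trivial* if repeated deletion of equal adjacent letters empties it. Let $\Pi$ be the coordinate projection onto trivial words. Define $[0]=0$, $[1]=1$ and $[k+1]=d[k]-[k-1]$. We use three known results.

**(R1)** (Wenzl, 1987.) Let $C_k$ contract indices $k$ and $k+1$. Let $P_k$ project $(\mathbb R^d)^{\otimes k}$ orthogonally onto the tensors whose adjacent contractions all vanish. Then $\operatorname{tr}P_k=[k+1]$ and

$$P_{k+1}=P_k\otimes I-\frac{[k]}{[k+1]}(P_k\otimes I)C_k^TC_k(P_k\otimes I).$$

**(R2)** (Chirvasitu, 2020, Theorem 3.3, stated for invariant tensors.) A tensor in $(\mathbb R^d)^{\otimes2k}$ that is fixed by $O(d)$ and supported on trivial words belongs to $\mathcal N_k$.

**(R3)** (Bordenave and Collins, 2024, Theorem 2 and its orthogonal version in Section 3.5.) Let $U_1,\ldots,U_d$ be independent Haar matrices in $O(N)$. Let $s_1,\ldots,s_d$ generate the free group $\mathbb F_d$, acting on $\ell^2(\mathbb F_d)$ by left translation. For fixed matrices $A_i$, the operator norm of $\sum A_i\otimes U_i$ tends almost surely to that of $\sum A_i\otimes s_i$. The same holds with $U_i$ replaced by the restriction of $U_i\otimes U_i$ to $\operatorname{vec}(I)^\perp$. Also, $\tau(U_\alpha)$ tends to one for trivial words and to zero otherwise (Collins and Śniady, 2006).

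Our constants are defined as follows. Put

$$\theta_k=\begin{cases}\lambda[k]/[k+1],&k\text{ odd},\\ \lambda^{-1}[k]/[k+1],&k\text{ even},\end{cases}\qquad \pi_1=1,\qquad\pi_{k+1}=1-\theta_k\pi_k .$$

Since $[k]/[k+1]<1/(d-1)$, we have $\theta_k<\kappa$ and $1-\kappa<\pi_k\le1$. Consider the walk on $\{0,1,\ldots\}$ that starts at zero and moves from $k$ to $k+1$ with probability $\pi_{k+1}$, and otherwise to $k-1$. Let $w_k$ be its probability of being at zero at time $2k$, and set

$$c_D=\sum_{k\ge1}\frac{w_k}{k},\qquad c_A=\sum_{k\ge0}w_k=\sum_{k\ge0}\frac{\theta_1\cdots\theta_k}{\pi_{k+1}}<\infty.\tag{3.2}$$

The last equality is the Green function formula for a birth-and-death chain. We will show that $w_k=\|T_k^*\|^2$. For $\lambda=1$, these numbers are the even moments of a coordinate of the free orthogonal quantum group, computed by Banica et al. (2009).

## 4 Construction of designs

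Two operations preserve balance and the number of settings. A *lift* replaces $Z_i$ by $Z_i\otimes U_i$, with $U_i$ as in (R3). A *plane rotation* replaces two members $Z_i,Z_j$ by

$$Z_i\cos\psi+Z_j\sin\psi,\qquad -Z_i\sin\psi+Z_j\cos\psi .$$

We start from a small balanced design, alternate finitely many lifts and plane rotations, and finish with a large lift.

On the tensors $T_k$, this procedure approximates alternating projections. That idea comes from the approximation of Haar states by Brannan et al. (2017) and Chirvasitu (2020). Convergence of moments does not suffice here, since a single correlation near one can ruin a determinant. The proof therefore controls all degrees $k$ together.

**Proposition 2.** *Assume (2.3). For every $\epsilon>0$ there is an integer $\ell$ such that, whenever $p_2$ is a sufficiently large multiple of $\ell$, some balanced design satisfies*

$$-\frac1{p_2^2}\sum_{j\ge2}\log(1-\rho_j^2)\le c_D+\epsilon,\qquad \frac1{p_2^2}\sum_{j\ge2}\frac1{1-\rho_j^2}\le c_A+\epsilon .$$

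The proof is given in the Supplement Sections B and C.

## 5 Theoretical properties

An unbalanced design loses in the first two terms of (2.2), but it might recover more in the third. The usual averaging argument for balance is unavailable, because averaging designs increases the number of settings. The next result limits the possible recovery.

**Proposition 3.** *There is an absolute constant $C$ such that, under (2.3), every design with $S_1,S_2>0$ satisfies*

$$-\frac1{p_2^2}\sum_{j\ge2}\log(1-\rho_j^2)\ge c_D-\frac{C\kappa}{(1-\kappa)^4}\,\delta(Z)-o(1),$$

$$\frac1{p_2^2}\sum_{j\ge2}\frac1{1-\rho_j^2}\ge c_A-\frac{C\kappa}{(1-\kappa)^4}\,\delta(Z)-o(1).$$

*The remainders tend to zero as $p_2\to\infty$, uniformly over designs.*

The proof is given in the Supplement Section D. With Proposition 2, this shows that $c_D$ and $c_A$ are the best limiting values among balanced designs. For other designs, the correction is linear in the squared distance $\delta$, so it can be absorbed by the first two terms of (2.2). This gives our main result.

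**Proposition 4.** *Assume (2.3), and let $p_2\to\infty$ with $p_1=\lambda p_2$ and $\log(rm)=o(p_2^2)$. Then*

$$\liminf\ p_2^{-2}\max_Z\Delta(Z)\ge-c_D,$$

*where the maximum is over all designs with at most $d+1$ settings and the given signal-to-noise ratio. If, in addition,*

$$\min(r/p_1,\ m/p_2)\ge2C\kappa(1-\kappa)^{-4},\tag{5.1}$$

*then*

$$\max_Z\Delta(Z)=-\{c_D+o(1)\}\,p_2^2,$$

*and every sequence attaining this value has $\delta(Z)\to0$. Condition (5.1) holds for all $r\ge p_1$ and $m\ge p_2$ once $d/\lambda$ exceeds an absolute constant.*

The proof is given in the Supplement Section E. Our value of $C$ is large and has not been optimized. When (5.1) fails, the constructed designs still achieve $c_D$ and no balanced design does asymptotically better. We have not excluded a better unbalanced design in that case.

## 6 Numerical comparisons

From (3.2), $c_D=\lambda/d+O(\lambda^2/d^2)$ as $d/\lambda\to\infty$. For square predictors and four settings, $[k]=F_{2k}$ and $\pi_k=F_kF_{k+1}/F_{2k}$, where $F_k$ is the $k$th Fibonacci number. Thus

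$$c_A=\sum_{k\ge1}\frac1{F_kF_{k+1}}=1.7738\ldots .$$

When $r=m=p_1=p_2$, the constructed four-setting designs have limiting D-efficiency $\exp(-c_D/2)\approx0.79$ relative to the unrestricted optimum.

For $\lambda=1$, a natural alternative takes each $\sqrt d\,Z_i$ to be a permutation matrix, a normalized Hadamard matrix or another orthogonal matrix. Then $\|\Pi T_k\|^2$ is the return probability on the $d$-regular tree, and $\|T_k\|^2\ge\|\Pi T_k\|^2\ge w_k$. At $k=2$ the last inequality reads

$$\frac{2d-1}{d^3}>\frac2{d(d+1)}.$$

All such designs are therefore strictly suboptimal in the limit. Table 1 gives rounded values.

| Settings | $c_D$ | Orthogonal lower bound | $c_A$ | Orthogonal lower bound |
|---|---|---|---|---|
| 4 | 0.481 | 0.523 | 1.774 | 2.000 |
| 5 | 0.326 | 0.340 | 1.448 | 1.500 |

Table 1: Determinant loss and average variance inflation for square predictors.

# SUPPLEMENTARY MATERIALS

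## A Proof of Proposition 1

With centered predictors, the coefficient scores are orthogonal to those of $\mu$ and the covariances. Complete the semi-orthogonal matrix $O_j=\Sigma_j^{-1/2}\beta_jW_j^{-1/2}$ to an orthogonal matrix $(O_j,O_{j0})$. Write coefficient perturbations as

$$\Sigma_1^{-1/2}\dot\beta_1W_1^{-1/2}=O_1A+O_{10}A_0,\qquad \Sigma_2^{-1/2}\dot\beta_2W_2^{-1/2}=-O_2B^T+O_{20}B_0^T .$$

The information is the quadratic form

$$\sum_i\left(\|AZ_i-Z_iB\|_F^2+\|A_0Z_i\|_F^2+\|Z_iB_0\|_F^2\right).\tag{A.1}$$

It has the null vector $v$ given by $A=I$, $B=I$, $A_0=0$, $B_0=0$. Let $D$ be the form obtained by deleting the cross term, so that $|D|=|S_1|^r|S_2|^m$. Standardizing to $AS_1^{1/2}$ and $S_2^{1/2}B$ gives

$$D^{-1/2}JD^{-1/2}=\begin{pmatrix}I&-K\\-K^T&I\end{pmatrix}\oplus I.$$

This matrix is singular and positive semidefinite, so $\rho_1=1$. Since $\det^\circ$ is the trace of the adjugate,

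$${\det}^\circ J=|D|\,\frac{2\|v\|^2}{v^TDv}\prod_{j\ge2}(1-\rho_j^2).$$

Here $v^TDv=2\sqrt{p_1p_2}$ is fixed. A change of coordinates likewise contributes a factor independent of the design.

The determinants $|S_j|$ are maximal at balance. The design proportional to all $p_1p_2$ matrix units is balanced and has $\rho_2=0$. This proves (2.2). The inflation factors follow from the Schur complements $I-KK^T$ and $I-K^TK$.

Finally, the envelope model allows right multiplication of each $\beta_j$ by an invertible matrix with the covariances fixed. Its tangent space thus contains the entire $(A,B)$ block. That block is orthogonal to all other coordinates, so the variances of its estimable contrasts are unchanged. ∎

## B Lifts and rotations

For balanced $Z$, put $\mathbf K(Z)=\sum_iZ_i\otimes Z_i\otimes s_i$. Evaluating $(\mathbf K^T\mathbf K)^k$ at the group identity gives

$$\|\Pi T_k(Z)\|^2\le\|\mathbf K(Z)\|^{2k}.\tag{B.1}$$

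**Lemma 1.** *If $Z$ is balanced and all singular values of all $Z_i$ are at least $\sigma>0$, then*

$$\|\mathbf K(Z)\|\le1-\sigma^2(\kappa^{-1/2}-1)^2/(2a).$$

*Proof.* Let $A$ and $B$ be matrix-valued functions on $\mathbb F_d$ of unit $\ell^2$ norm, with $\langle A,\mathbf KB\rangle=1-\gamma$. Put

$$E_{hi}=A(s_ih)Z_i-aZ_iB(h),\qquad E'_{hi}=Z_i^TA(s_ih)-aB(h)Z_i^T.$$

Balance and $ab=1$ give $\sum\|E_{hi}\|_F^2=\sum\|E'_{hi}\|_F^2=2a\gamma$. Take the polar decomposition $Z_i=V_iD_i$ and set $X=V_i^TA(s_ih)V_i-aB(h)$. Then $XD_i+D_iX=V_i^TE_{hi}+E'_{hi}V_i$. As $D_i\ge\sigma I$,

$$a\|B(h)\|_F\le\|A(s_ih)\|_F+\frac{\|E_{hi}\|_F+\|E'_{hi}\|_F}{2\sigma}.$$

The bipartite graph joining each source $h$ to the targets $s_ih$ is a $d$-regular forest. Root its components and select $d-1$ children of each source. No target is selected twice. Minkowski's inequality over the selected edges yields

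$$\kappa^{-1/2}=a\sqrt{d-1}\le1+\sqrt{2a\gamma}/\sigma .\qquad∎$$

Call a balanced design *admissible* if $\rho_2<1$ and every $Z_i$ is injective. Admissible designs exist in every size with ratio $\lambda$. To see this, note that $p_1^2+p_2^2<dp_1p_2$. Under this inequality, almost every real $d$-tuple has a zero-mean matrix normal MLE and is stable under $SL_{p_1}(\mathbb C)\times SL_{p_2}(\mathbb C)$, so its stabilizer is finite (Derksen and Makam, 2021, Theorems 1.2 and 2.7, Lemma 2.16).

Choose such a tuple with injective members and standardize it by the MLE. The likelihood equations give balance after rescaling. If $AZ_i=Z_iB$ for all $i$, balance gives $\tau(A)=\tau(B)$. Subtracting this scalar and exponentiating gives a one-parameter subgroup of the stabilizer. Hence $A$ and $B$ are scalar, and $\rho_2<1$.

**Lemma 2.** *For every $\epsilon>0$, some admissible $Z$ satisfies $\sum_k\|\Pi T_k(Z)-T_k^*\|^2<\epsilon$.*

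*Proof.* By Lemma 1 and (B.1), $\mathbf T(Z)=(\Pi T_k(Z))_k$ lies in the Hilbert sum $\bigoplus_k(\mathbb R^d)^{\otimes2k}$ when $Z$ is admissible. Let $\mathcal C$ be the closure of these vectors.

Fix an admissible $Z$ and let $Z^{(N)}$ be its lift. The matrix $K(Z^{(N)})$ is the direct sum of $K(Z)$ and a block whose norm tends to $\|\mathbf K(Z)\|<1$, by (R3). Thus

$$\limsup_N\rho_2(Z^{(N)})<1,\qquad T_k(Z^{(N)})\to\Pi T_k(Z).\tag{B.2}$$

Apply a plane rotation $O$ in coordinates $i,j$. This leaves $K$ unchanged. Diagonalizing $U_i^TU_j$ shows that the singular values of the two new members are among those of

$$Z_i\cos\psi+zZ_j\sin\psi,\qquad -Z_i\sin\psi+zZ_j\cos\psi,\qquad |z|=1.$$

The pencil $Z_i+zZ_j$ fails to be injective at only finitely many complex $z$. Apart from finitely many angles, these singular values are therefore bounded away from zero, uniformly in $N$.

Lemma 1 and (B.1) now give a geometric bound, uniform in $N$, on the components of $\mathbf T(OZ^{(N)})$. This vector consequently converges in norm to $\Pi O\mathbf T(Z)$, where $O$ acts by tensor powers. By continuity, $\Pi O\,\mathcal C\subseteq\mathcal C$ for every plane rotation.

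A tensor supported on trivial words is fixed by coordinate reflections. A tensor in the range of $R^{-1}\Pi R$ for every $R\in SO(d)$ is thus fixed by all reflections. By (R2), the intersection of these ranges is $\mathcal N_k$.

Fix $k_0$. Finitely many rotations give this intersection for all $k\le k_0$. Choose plane rotations $O_1,\ldots,O_l$ whose partial products $R_j=O_j\cdots O_1$ include those rotations and end at $I$. Then

$$\Pi O_l\cdots\Pi O_1=(R_l^{-1}\Pi R_l)\cdots(R_1^{-1}\Pi R_1).$$

The powers of this product preserve $\mathcal C$. They converge to the projection onto $\mathcal N_k$ for $k\le k_0$, and are contractions in every other degree. Applying them to $\mathbf T(Z)$ and letting $k_0\to\infty$ shows that $(T_k^*)_k\in\mathcal C$. ∎

By Lemma 2 and (B.2), there is a sequence of balanced tuples $x$ with ratio $\lambda$ such that

$$T_k(x)\to T_k^*\quad\text{for every }k.\tag{B.3}$$

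## C Second-order estimates

Let $y$ be a $d$-tuple of $p_1\times p_2$ matrices. Put $M_1=\sum y_iy_i^T/a$, $M_2=\sum y_i^Ty_i/b$ and $\Lambda=1.1$. Suppose that

$$M_j\le\Lambda I,\qquad\|M_j-I\|_2^2\le\eta,\qquad|\tau(M_j)-1|\le\eta,\qquad j=1,2.\tag{C.1}$$

We work with arrays $X=(X_\alpha)$ of matrices having $p_2$ columns. Write $X^TX'=\sum_\alpha X_\alpha^TX'_\alpha$ and $\langle X,X'\rangle=\tau(X^TX')$. Let $L_k$ append a $k$th index $i$ by multiplying on the left by $y_i/\sqrt b$ for odd $k$, and by $y_i^T/\sqrt a$ for even $k$. Then $\|L_k\|^2\le\Lambda$. Define

$$H_k=P_kL_k\cdots L_1I,\qquad g_k=\|H_k\|^2,\qquad g_k^*=\pi_1\cdots\pi_k .$$

**Lemma 3.** *Under (C.1), $|g_k-g_k^*|\le k^4\Lambda^k\eta$. If $y$ is balanced, then $L_k^*H_k=\pi_kH_{k-1}$.*

*Proof.* Let $M=L_{k+1}^*L_{k+1}$, which is multiplication by $M_1$ for odd $k$ and by $M_2$ for even $k$. We have $C_kL_{k+1}=bL_k^*$ for odd $k$ and $C_kL_{k+1}=aL_k^*$ for even $k$. Hence (R1) gives

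$$L_{k+1}^*H_{k+1}=MH_k-\theta_kP_kL_kL_k^*H_k,\qquad g_{k+1}=\langle H_k,MH_k\rangle-\theta_k\|L_k^*H_k\|^2.\tag{C.2}$$

Let $G_k(y)=H_k^TH_k$, so that $G_k\le\Lambda^kI$. Since $P_k$ is invariant under reversal of the indices,

$$\langle H_k,FH_k\rangle=\tau(F\Gamma_k)$$

for any square $F$ of the appropriate size. Here $\Gamma_k=G_k(y)$ for even $k$ and $\Gamma_k=G_k(y^T)$ for odd $k$. For the transposed tuple, $a$ and $b$ are interchanged and $\lambda$ becomes $1/\lambda$. The bounds $\theta_k<1$ and $0<\pi_k\le1$ remain valid.

Put $R_k=L_k^*H_k-\pi_kH_{k-1}$. Since $P_kL_kH_{k-1}=H_k$, (C.2) gives

$$R_1=M_2-I,\qquad R_{k+1}=(M-I)H_k-\theta_kP_kL_kR_k.$$

Now $\|(M-I)H_k\|^2\le\Lambda^k\eta$, so $\|R_k\|\le k\Lambda^{(k-1)/2}\sqrt\eta$. This proves the assertion for balanced $y$.

The identity $G_k=\pi_kG_{k-1}+R_k^TH_{k-1}$ gives $\|G_k-g_k^*I\|_2\le k^2\Lambda^k\sqrt\eta$. The same argument applies to $y^T$. Thus $\Gamma_k$ is within that distance of $cI$ for some $c\in(0,1]$, and

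$$|\tau\{(M-I)\Gamma_k\}|\le(1+k^2\Lambda^k)\eta .$$

Finally, let $v_k=g_k-\pi_kg_{k-1}=\langle H_{k-1},R_k\rangle$. Substitution into the second identity in (C.2) gives

$$v_{k+1}=-\theta_k\pi_kv_k+\tau\{(M-I)\Gamma_k\}-\theta_k\|R_k\|^2 .$$

Hence $|v_1|\le\eta$ and $|v_{k+1}|\le|v_k|+(1+2k^2)\Lambda^k\eta$. It follows that $|v_k|\le k^3\Lambda^k\eta$, and $|g_k-g_k^*|\le\sum_{j\le k}|v_j|$ completes the proof. ∎

Let $\phi(t)=\sum_kw_kt^{2k}$.

**Lemma 4.** *We have $\|T_k^*\|^2=w_k$. If $y$ satisfies (C.1) and $\|K_{yy}\|\le1$, then, for $0<t<1$ and an absolute constant $C'$,*

$$\sum_kt^{2k}\|T_k(y)\|^2\ge\phi(t)-C'\kappa(1-\kappa)^{-4}\eta t^2 .$$

*Proof.* Let $x$ run through the sequence (B.3). Put $\Theta_k=\theta_1\cdots\theta_k$ and $\omega_k=\theta_k\pi_k^2$. Let $e_k=b$ for odd $k$ and $e_k=1$ for even $k$, and define

$$N_k=e_k\sum_\alpha H_k(y)_\alpha\otimes H_k(x)_\alpha .$$

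Place the even and odd degrees in two orthogonal matrix spaces, each with inner product $\tau(N^TN')$. Let $\mathcal K$ multiply the even space by $K_{yx}$ and the odd space by $K_{yx}^T$. It is self-adjoint. By (3.1) and the Cauchy–Schwarz inequality, every moment of $K_{yx}^TK_{yx}$ is at most one, so $\|\mathcal K\|\le1$.

Consider a noncrossing pairing of two consecutive groups of $k$ and $l\ge k$ points. Either it pairs adjacent points in the second group, and is annihilated by $P_l$, or $k=l$ and it joins the two groups in nested order. Therefore $H_l(x)$ is asymptotically orthogonal to all shorter words in $x$. Its inner products with the entries of $L_l\cdots L_1I$ tend to a multiple of $P_l$. Taking the trace and using Lemma 3 identifies the multiple as $g_l^*/[l+1]$.

Write $\zeta_k=g_k(y)/g_k^*-1$. As $\Theta_k=e_k^2/[k+1]$, we obtain

$$\|N_k\|^2\to\omega_1\cdots\omega_k(1+\zeta_k),\qquad \langle N_k,\mathcal KN_{k-1}\rangle\to\omega_1\cdots\omega_k(1+\zeta_k).\tag{C.3}$$

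Moreover, $\langle N_k,N_l\rangle\to0$ for $k\ne l$, and $\langle N_k,\mathcal KN_l\rangle\to0$ for $|k-l|\ne1$.

If $y$ is balanced, (R1) and Lemma 3 give $\mathcal KN_k=N_{k+1}+\omega_kN_{k-1}$, with $N_{-1}=0$. Since $\omega_k=\pi_k(1-\pi_{k+1})$, the coefficient of $N_0$ in the resulting expansion of $\mathcal K^{2k}N_0$ is $w_k$. Hence $w_k=\langle T_k(y),T_k^*\rangle=\|T_k^*\|^2$.

For general $y$, let $\mathcal J$ be the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\omega_k}$. It symmetrizes the walk in Section 3, whose reversible measure is $1/\Theta_k$. Put $f_k=\sum_lt^l(\mathcal J^l)_{k0}$. Then $f_0=\phi(t)$, and the Green function formula gives

$$0\le t\sqrt{\omega_k}f_{k-1}\le f_k\le t^k\Theta_k^{-1/2}\sum_{j\ge k}\frac{\Theta_j}{\pi_{j+1}}\le\frac{t^k\Theta_k^{1/2}}{(1-\kappa)^2},\qquad k\ge1.\tag{C.4}$$

We next bound $\sum|\zeta_k|f_k^2$. Let $q$ be the smaller root of $q^2-dq+1=0$. Then $[k]/[k+1]<q<\min(\kappa,0.382)$. Also $d-\lambda-1/\lambda\ge1/2$: use $d\ge3$ if $\lambda\le2$, and $d>\lambda+1$ otherwise. Thus

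$$\pi_k\pi_{k+1}\ge(1-\lambda q)(1-q/\lambda)=q(d-\lambda-1/\lambda)\ge q/2 .$$

It follows that $\Theta_{2j}/g_{2j}^*\le(2q)^j$ and $\Theta_{2j+1}/g_{2j+1}^*\le\kappa(2q)^j$. Since $2q\Lambda^2<0.93$, Lemma 3 and (C.4) give

$$\sum_{k\ge1}|\zeta_k|f_k^2\le\frac{\eta t^2}{(1-\kappa)^4}\sum_{k\ge1}k^4\Lambda^k\frac{\Theta_k}{g_k^*}\le\frac{C'\kappa\eta t^2}{2(1-\kappa)^4}.\tag{C.5}$$

For any $\xi$,

$$\langle N_0,(I-t\mathcal K)^{-1}N_0\rangle\ge2\langle N_0,\xi\rangle-\langle\xi,(I-t\mathcal K)\xi\rangle .$$

Take $\xi=\sum_{k\le l}f_kN_k/\sqrt{\omega_1\cdots\omega_k}$. Pass to the limit in $x$ using (C.3), and then let $l\to\infty$. The series converge by (C.4) and (C.5). Since $(I-t\mathcal J)f=(1,0,\ldots)^T$, the result is

$$\begin{aligned}\sum_kt^{2k}\langle T_k(y),T_k^*\rangle&\ge f_0-\sum_{k\ge1}\zeta_k\left(f_k^2-2t\sqrt{\omega_k}f_{k-1}f_k\right)\\&\ge\phi(t)-\sum_{k\ge1}|\zeta_k|f_k^2 .\end{aligned}$$

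The lemma follows from (C.5) and $\|T_k(y)\|^2\ge2\langle T_k(y),T_k^*\rangle-w_k$. ∎

*Proof of Proposition 2.* Take $Z$ from Lemma 2 and lift it. By (B.2), the nontrivial correlations stay bounded away from one, so the power series of both criteria converge uniformly. The criteria therefore tend to $\sum_{k\ge1}\|\Pi T_k(Z)\|^2/k$ and $\sum_{k\ge0}\|\Pi T_k(Z)\|^2$. By Lemmas 2 and 4, these can be made arbitrarily close to $c_D$ and $c_A$. ∎

## D Proof of Proposition 3

Put $\sigma_1=(S_1/a)^{1/2}$ and $\sigma_2=(S_2/b)^{1/2}$, so that $\|\sigma_j\|_2=1$. Let $\tilde y_i=\sigma_1^{-1/2}Z_i\sigma_2^{-1/2}$ and $\tilde K=K_{\tilde y\tilde y}$.

For positive definite $F_1,F_2$ and any unitarily invariant norm, the inequality of Bhatia and Davis (1993) gives

$$2\|X\|\le\|F_1XF_2^{-1}+F_1^{-1}XF_2\|.$$

Apply it with $X=\tilde K$ and $F_j=\sigma_j^{-1/2}\otimes\sigma_j^{1/2}$. The first summand is $K$, and the second is $K$ with its tensor factors interchanged. Hence every Schatten norm of $\tilde K$ is at most that of $K$. In particular, its operator norm is at most one.

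Let $Q_j$ be the spectral projection of $\sigma_j$ for $[20/21,22/21]$, and put $y_i=Q_1\tilde y_iQ_2$. Compression decreases singular values, so

$$\|K_{yy}\|\le1,\qquad p_2^{-2}\sum_j\rho_j^{2k}\ge\|T_k(y)\|^2.\tag{D.1}$$

We verify (C.1). The positive map $\Phi(B)=a^{-1}\sum\tilde y_iB\tilde y_i^T$ is a contraction for the normalized norms $\|\cdot\|_2$. It satisfies $\Phi(\sigma_2)=\sigma_1$ and $\Phi^*(\sigma_1)=\sigma_2$. Since $Q_2\le(21/20)\sigma_2$,

$$M_1=Q_1\Phi(Q_2)Q_1\le1.1\,I.$$

We also have $\|Q_j-I\|_2\le21\|\sigma_j-I\|_2$ and $\|Q_j-\sigma_j\|_2\le22\|\sigma_j-I\|_2$. The decomposition

$$M_1-I=Q_1\Phi(Q_2-\sigma_2)Q_1+Q_1(\sigma_1-I)+(Q_1-I)$$

then gives $\|M_1-I\|_2^2\le1000\,\delta$. Furthermore,

$$\tau(M_1)-1=\langle Q_1-\sigma_1,\Phi(Q_2-\sigma_2)\rangle+\sum_j\langle Q_j-\sigma_j,\sigma_j\rangle,$$

where $2\langle Q_j-\sigma_j,\sigma_j\rangle=-\|Q_j-I\|_2^2-\|Q_j-\sigma_j\|_2^2$. Thus $|\tau(M_1)-1|\le1000\,\delta$. The same arguments apply to $M_2$, so (C.1) holds with $\eta=1000\,\delta$.

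Lemma 4 and (D.1), with $C=1000\,C'$, give

$$\frac1{p_2^2}\sum_{j\ge1}\frac1{1-t^2\rho_j^2}\ge\phi(t)-\frac{C\kappa\delta t^2}{(1-\kappa)^4}.$$

Subtracting one, multiplying by $2/t$ and integrating from zero gives

$$-\frac1{p_2^2}\sum_{j\ge1}\log(1-t^2\rho_j^2)\ge\sum_{k\ge1}\frac{w_kt^{2k}}k-\frac{C\kappa\delta t^2}{(1-\kappa)^4}.$$

Set $t^2=1-1/p_2$. The terms with $j=1$ are $o(1)$, and the other terms on the left increase when $t$ is replaced by one. The two series on the right tend to $c_A$ and $c_D$. ∎

## E Proof of Proposition 4

*Upper bound.* Apply $z-1-\log z\ge(\sqrt z-1)^2$ to the eigenvalues of $S_1/a$ and $S_2/b$, which have mean one. This gives

$$r\log|S_1/a|+m\log|S_2/b|\le-p_2^2\min(r/p_1,m/p_2)\,\delta(Z).$$

Under (5.1), Propositions 1 and 3 imply

$$p_2^{-2}\Delta(Z)\le-c_D-C\kappa(1-\kappa)^{-4}\delta(Z)+o(1).$$

This proves the upper bound and the assertion about $\delta$.

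*Lower bound.* Proposition 2 covers large multiples of a fixed size. To cover the other sizes, write $p_2=N\ell+\ell'$ with $0<\ell'<\ell$, where $\ell$ is the column dimension of the design $Z$ from Lemma 2. Fix an admissible $Z'$ of column dimension $\ell'$ for each possible remainder, and put $Z^0=Z^{(N)}\oplus Z'$.

The two cross blocks of $K(Z^0)$ have the singular values of $\sum Z_i'\otimes Z_i\otimes U_i$. By (R3) and Lemma 1, their norms have limit at most $\|\mathbf K(Z\oplus Z')\|<1$. Thus $\rho_1(Z^0)=\rho_2(Z^0)=1$, while $\rho_3(Z^0)$ stays bounded away from one. Only $O(p_2)$ correlations have been added to those of $Z^{(N)}$.

Write $\mathcal L_y(A,B)=(Ay_i-y_iB)_i$. The nonzero singular values of $\mathcal L_{Z^0}$ are bounded above and are at least some $c>0$. Its kernel is spanned by $(I,I)$ and the pair $v_0$ of projections onto the $Z'$ block. The norm of $v_0$ is bounded.

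Choose a tuple $F$ of unit Frobenius norm that is orthogonal to the range of $\mathcal L_{Z^0}$ and is supported on the rows of $Z^{(N)}$ and the columns of $Z'$. This is possible because that block has dimension $d\lambda N\ell\ell'$, whereas the corresponding range has dimension at most $(\lambda^2+1)N\ell\ell'$.

Let $Z^h=Z^0+hF$ with $h=1/(r+m)$. We have $\|\mathcal L_F\|\le2$ and $\mathcal L_Fv_0=-F$. For scalar $z$ and $w\perp\ker\mathcal L_{Z^0}$,

$$\|\mathcal L_{Z^h}(zv_0+w)\|\ge(c^2\|w\|^2+h^2z^2)^{1/2}-2h\|w\|\ge c'h\|zv_0+w\|$$

when $p_2$ is large. The second smallest singular value is therefore at least $c'h$. The larger singular values move by at most $2h$, which changes the sum of their logarithms by $O(p_2)$.

The choice of $F$ gives $\sum F_i(Z_i^0)^T=0$ and $\sum(Z_i^0)^TF_i=0$. Hence $S_1\ge aI$ and $S_2\ge bI$ for $Z^h$, so the other blocks of (A.1) do not decrease. The signal-to-noise ratio increases by $h^2$, and restoring it by rescaling costs $O(1)$ in the log determinant. The rescaled design thus satisfies

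$$\Delta\ge\sum_{j\ge2}\log\{1-\rho_j^2(Z^{(N)})\}-O\{p_2+\log(r+m)\}.$$

Divide by $p_2^2$, apply Proposition 2, and let $\epsilon\to0$. ∎
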